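\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\CIM}{CIM}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Diameters of Characteristic Imset Polytopes by Descent]
{Diameters of Characteristic Imset Polytopes\\ by Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Restadh bounded the diameter of the characteristic imset polytope $\CIM_n$, and of its faces $\CIM_G$, by walking along explicitly described edges.
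We give short proofs of all of these bounds that need no description of edges.
The upper bounds come from letting the simplex method minimise affine functions with small integer values.
The same argument shows that $\diam\CIM_G\leq n$ for every graph $G$ on $n$ nodes, which confirms Restadh's conjecture of a linear bound.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec: intro}
Many greedy algorithms for causal discovery move between adjacent vertices of a polytope \cite{LRS20}.
The diameter of that polytope measures how many moves may be unavoidable.
We show that it can be bounded without knowing what the moves are.

Let $\GG$ be a directed acyclic graph (DAG) on $[n]\coloneqq\{1,\dots,n\}$, and write $\pa_\GG(i)$ for the set of parents of a node $i$.
Call $i\in S$ a \emph{head} of $S\subseteq[n]$ if $S\setminus\{i\}\subseteq\pa_\GG(i)$.
The \emph{characteristic imset} $c_\GG$ of Studen\'y, Hemmecke, and Lindner \cite{SHL10} has a coordinate $c_\GG(S)$ for each $S\subseteq[n]$ with $|S|\geq2$, equal to $1$ if $S$ has a head and to $0$ if not.
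The \emph{skeleton} of $\GG$ is its underlying undirected graph.
For an undirected graph $G=([n],E)$, put
\begin{align*}
\CIM_n&\coloneqq\conv\left(c_\GG\colon \GG\text{ a DAG on }[n]\right),\\
\CIM_G&\coloneqq\conv\left(c_\GG\colon \GG\text{ a DAG with skeleton }G\right).
\end{align*}
Being 0/1-vectors, the listed imsets are exactly the vertices of these polytopes.
The \emph{distance} between two vertices of a polytope $P$ is the least number of edges of $P$ in a walk joining them, and $\diam P$ is the largest such distance.

Restadh \cite[Proposition 2.2, Theorem 2.11, Proposition 2.14]{R23} proved that
\begin{enumerate}
\item[(a)] $\diam\CIM_G\leq|E|$ for every graph $G$;
\item[(b)] $\lfloor p/2\rfloor\leq\diam\CIM_G\leq m$ if $G$ is a tree with $m$ internal nodes whose longest path has $p$ edges;
\item[(c)] $\diam\CIM_n\leq 2n-2$.
\end{enumerate}
Those proofs, the only ones we know of, each require their own supply of edges.
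Part (a) rests on the theorem of Linusson, Restadh, and Solus \cite{LRS20} about reversing one arrow.
Both halves of (b) rest on their classification of the edges of $\CIM_G$ for trees \cite{LRS22}, and the upper bound is then an induction using a six-case criterion.
For (c), a further family of edges is constructed and certified by weight vectors.

Here we never show that a given pair of vertices is adjacent.
Instead we use the fact that a vertex which does not minimise an affine function has a better neighbour.
This is the method of Naddef \cite{Naddef89} and of Kleinschmidt and Onn \cite{KO92}.
Applied to the coordinates it bounds the diameter by the dimension, which can be exponential in $n$; our contribution is to choose better functions.
In Section~\ref{sec: diameter} we use one 0/1-valued function per node.
This gives (a), the upper bound in (b), and the linear bound on $\diam\CIM_G$ conjectured in \cite{R23}, all at once.
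In Section~\ref{subsec: trees} we get the lower bound in (b) by cutting the tree at one edge.
In Section~\ref{subsec: whole} we prove (c) with a single function, the alternating sum of the coordinates.

\subsection{Background}
A set has at most one head, since two heads would be parents of each other.
Writing $e_S$ for the standard basis vectors, we get the well-known decomposition
\begin{equation}
\label{eq: families}
c_\GG=\sum_{i\in[n]}\ \sum_{\emptyset\neq A\subseteq\pa_\GG(i)}e_{A\cup\{i\}}.
\end{equation}

A \emph{v-structure at $i$} is a pair of arrows $j\to i\leftarrow k$ with $j$ and $k$ distinct and non-adjacent.
The next lemma is part of the characterisation of Markov equivalence in \cite{SHL10, VP90}.
We include a direct proof.

\begin{lemma}
\label{lem: v-structures}
If $\GG$ and $\HH$ have the same skeleton and the same v-structures, then $c_\GG=c_\HH$.
\end{lemma}

\begin{proof}
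Let $S$ have head $i$ in $\GG$, and let $j$ be the last node of $S$ in a topological order of $\HH$.
If some other $k\in S$ were non-adjacent to $j$, then $j\to i\leftarrow k$ would be a v-structure of $\GG$, hence of $\HH$, and $j$ would not be last.
So $j$ is a head of $S$ in $\HH$.
The claim follows by symmetry.
\end{proof}

Our tool for upper bounds is the following standard observation; compare \cite[Lemma 2]{DM16}.

\begin{lemma}
\label{lem: descent}
Let $f$ be an affine function that takes non-negative integer values on the vertices of a polytope $P$ and vanishes on at least one of them.
Then every vertex $v$ of $P$ is within distance $f(v)$ of a vertex of the face $P\cap\{f=0\}$.
\end{lemma}

\begin{proof}
The polytope lies in $v+\cone(u-v\colon u\text{ a neighbour of }v)$ \cite[Lemma 3.6]{Zie95}.
So if $f(v)>0$, then $f(u)<f(v)$ for some neighbour $u$.
By integrality $f(u)\leq f(v)-1$, and we repeat from $u$.
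\end{proof}

\section{Diameter of \texorpdfstring{$\CIM$}{CIM} polytopes}
\label{sec: diameter}
A node of $G$ is \emph{non-simplicial} if it has two non-adjacent neighbours.
Only such nodes can carry v-structures, and we will spend at most one step on each of them.

\begin{proposition}
\label{prop: skeleton}
If $G=([n],E)$ has $m$ non-simplicial nodes, then
\[
\diam\CIM_G\leq m\leq\min(n,|E|).
\]
\end{proposition}

Let $U_\GG(i)$ be the set of parents of $i$ that take part in a v-structure at $i$.
Once the skeleton is fixed, an affine function can test for any given value of this set.
For stars these functions appear in the star inequalities of Hollering, Johnson, and Solus \cite[Lemma 5.3]{HJS24}, which they use to describe $\CIM_G$ by inequalities when $G$ is a tree.

\begin{lemma}
\label{lem: indicator}
Fix a node $i$ and a DAG $\HH$ with skeleton $G$.
There is an affine function $f_i$ such that $f_i(c_\GG)=\one[U_\GG(i)\neq U_\HH(i)]$ for all DAGs $\GG$ with skeleton $G$.
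\end{lemma}

\begin{proof}
Let $L$ be the family of all sets $A$ of neighbours of $i$ such that each element of $A$ is non-adjacent to some other element of $A$; in particular $\emptyset\in L$.
Then $U_\GG(i)$ belongs to $L$, and it contains every member of $L$ that is a subset of $\pa_\GG(i)$.
If $A\in L$, no element of $A$ can be a head of $A\cup\{i\}$.
With the convention $c_\GG(\{i\})=1$, we therefore have, for all $A\in L$,
\[
c_\GG(A\cup\{i\})=\one[A\subseteq\pa_\GG(i)]=\one[A\subseteq U_\GG(i)]
=\sum_{B\in L,\ B\supseteq A}\one[U_\GG(i)=B].
\]
By downward induction on $|A|$, each $\one[U_\GG(i)=A]$ is an affine function of $c_\GG$.
Take $A=U_\HH(i)$ and subtract from $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: skeleton}]
Label the non-simplicial nodes $1,\dots,m$ and fix a DAG $\HH$ with skeleton $G$.
With $f_i$ as in Lemma~\ref{lem: indicator}, put $F_0=\CIM_G$ and $F_i=F_{i-1}\cap\{f_i=0\}$ for $1\leq i\leq m$.
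These are faces of $\CIM_G$ containing $c_\HH$.
By Lemma~\ref{lem: descent}, each vertex of $F_{i-1}$ is within distance $1$ of a vertex of $F_i$.
An edge of a face is an edge of the polytope, so each vertex of $\CIM_G$ is within distance $m$ of some vertex $c_\GG$ of $F_m$.

Such a $\GG$ has $U_\GG(i)=U_\HH(i)$ for $i\leq m$, and for $i>m$ both sets are empty.
The v-structures of $\GG$ at $i$ are given by the non-adjacent pairs in $U_\GG(i)$, so $c_\GG=c_\HH$ by Lemma~\ref{lem: v-structures}.
Hence $\diam\CIM_G\leq m$.
Finally, $m\leq n$, and $2m\leq2|E|$ because non-simplicial nodes have degree at least $2$.
\end{proof}

\subsection{Trees}
\label{subsec: trees}
The non-simplicial nodes of a tree are its internal nodes, so only the lower bound in (b) remains.
As in \cite[Proposition 2.10]{R23}, we count v-structures along a path and use that sinks and sources alternate on it.
In place of the classification of edges we need only the elementary fact that a diagonal of a parallelogram of vertices is not an edge, called the rhombus criterion in \cite{LR23}.

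\begin{proposition}
\label{prop: lower}
If a tree $G$ contains a path $v_0-v_1-\dots-v_p$, then $\diam\CIM_G\geq\lfloor p/2\rfloor$.
\end{proposition}

\begin{proof}
Every orientation $\GG$ of $G$ is a DAG.
Put
\[
C(\GG)\coloneqq\{t\colon v_{t-1}\to v_t\leftarrow v_{t+1}\text{ in }\GG\}
=\{t\colon c_\GG(\{v_{t-1},v_t,v_{t+1}\})=1\}.
\]
Directing the path from end to end gives $|C(\GG)|=0$, and directing it as $v_0\to v_1\leftarrow v_2\to\cdots$ gives $|C(\GG)|=\lfloor p/2\rfloor$.
So it suffices to show that $c_\GG$ and $c_\HH$ are not adjacent when $|C(\GG)|\geq|C(\HH)|+2$.

In that case, by the pigeonhole principle, there are $s<t$ in $C(\GG)\setminus C(\HH)$ with no element of $C(\HH)\setminus C(\GG)$ between them.
As $\GG$ contains $v_s\leftarrow v_{s+1}$ and $v_{t-1}\to v_t$, it contains $v_{r-1}\leftarrow v_r\to v_{r+1}$ for some $s<r<t$.
Then $r\notin C(\GG)$, and so $r\notin C(\HH)$.
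Thus one of the two path edges at $v_r$ has the same direction in $\GG$ and $\HH$.

This edge cuts $G$ into two sides, one containing $v_s$ and the other $v_t$.
Keeping its direction, let $\DD$ follow $\GG$ on the side of $v_s$ and $\HH$ on the side of $v_t$, and let $\DD'$ do the opposite.
The parent sets of any node in $\DD$ and $\DD'$ are its parent sets in $\GG$ and $\HH$, in some order.
So \eqref{eq: families} gives
\[
c_\DD+c_{\DD'}=c_\GG+c_\HH,
\]
and every face containing $c_\GG$ and $c_\HH$ also contains $c_\DD$.
This is a third vertex, since $s\in C(\DD)\setminus C(\HH)$ and $t\in C(\GG)\setminus C(\DD)$.
\end{proof}

Propositions~\ref{prop: skeleton} and~\ref{prop: lower} together give (b).

\begin{theorem}
\label{thm: tree}
If $G$ is a tree with $m$ internal nodes whose longest path has $p$ edges, then $\lfloor p/2\rfloor\leq\diam\CIM_G\leq m$.
\end{theorem}

\subsection{The Whole Polytope}
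\label{subsec: whole}
As in \cite{R23}, we join every vertex to the imset of the empty DAG.
The proof uses only \eqref{eq: families} and Lemma~\ref{lem: descent}.

\begin{proposition}
\label{prop: whole}
For all $n\geq1$ we have $\diam\CIM_n\leq2n-2$.
\end{proposition}

\begin{proof}
Let $f(x)=\sum_{|S|\geq2}(-1)^{|S|}x(S)$.
By \eqref{eq: families},
\[
f(c_\GG)=\sum_{i\in[n]}\ \sum_{\emptyset\neq A\subseteq\pa_\GG(i)}(-1)^{|A|+1}
=\left|\{i\in[n]\colon\pa_\GG(i)\neq\emptyset\}\right|.
\]
This number is at most $n-1$, since every DAG has a source, and it is zero exactly for the empty DAG.
By Lemma~\ref{lem: descent}, every vertex of $\CIM_n$ is within distance $n-1$ of the imset of the empty DAG.
\end{proof}

The inequality $f\leq n-1$ itself is known.
It is the cluster inequality of Jaakkola, Sontag, Globerson, and Meil\u{a} \cite{JSGM10} for the cluster $[n]$, carried over to imsets by Studen\'y and Haws \cite{SH13}.

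We end with the route to a linear bound on $\diam\CIM_G$ that was proposed in \cite{R23}.
Let $\GG_{\downarrow i}$ arise from $\GG$ by directing all edges at $i$ towards $i$.
Conjecture~1 of \cite{R23} says that $c_\GG$ and $c_{\GG_{\downarrow i}}$ are adjacent in $\CIM_G$ whenever they differ.
Although the linear bound holds by Proposition~\ref{prop: skeleton}, this stronger statement fails.

\begin{example}
\label{ex: wheel}
Let $G$ be the complete graph on $[5]$ with the edges $1-4$ and $2-3$ removed.
Consider the following acyclic orientations of $G$.
\[
\begin{array}{c|c|ccc|cc}
&\text{order}&\pa(1)&\pa(2)&\pa(3)&\pa(4)&\pa(5)\\ \hline
\GG&12345&\emptyset&1&1&23&1234\\
\GG_{\downarrow1}&23451&235&\emptyset&\emptyset&23&234\\
\HH&23154&23&\emptyset&\emptyset&235&123\\
\DD&12354&\emptyset&1&1&235&123\\
\DD'&23145&23&\emptyset&\emptyset&23&1234
\end{array}
\]
In both $\GG_{\downarrow1}$ and $\HH$ the v-structures are $2\to i\leftarrow3$ for $i\in\{1,4,5\}$, so $c_{\GG_{\downarrow1}}=c_\HH$.
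By \eqref{eq: families} we have $c_\GG+c_\HH=c_\DD+c_{\DD'}$.
In the coordinates $\{1,2,3\}$ and $\{1,4,5\}$ these four imsets read $(0,1)$, $(1,0)$, $(0,0)$, and $(1,1)$, respectively.
Hence $c_\GG$ and $c_{\GG_{\downarrow1}}$ are distinct and not adjacent.
\end{example}

\section{Discussion}
\label{sec: discussion}
The proofs of the upper bounds construct no intermediate DAGs, so they apply unchanged to restricted classes.
Proposition~\ref{prop: skeleton} holds for the convex hull of the imsets of any non-empty set of DAGs with skeleton $G$.
Proposition~\ref{prop: whole} holds for any set of DAGs on $[n]$ that includes the empty one, such as the DAGs of bounded in-degree studied in \cite{CHP26}.

In exchange, the proofs do not say what a step does to a DAG, and for designing algorithms the explicit edges of \cite{LRS22, LRS20, R23} remain useful.
The functions $f_i$ also depend on the target vertex, so our walks need not improve a given score at every step.
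We have not determined the exact diameters.
The computations reported in \cite{R23} point to $n-1$ for $\CIM_n$ and to $\lfloor p/2\rfloor$ for trees.

\begin{thebibliography}{99}

\bibitem{CHP26}
J.~I. Coons, B.~Hollering, and N.~Chakrabarty Paul.
Polyhedral geometry of degree-bounded characteristic imset polytopes.
arXiv:2611.09633, 2026.

\bibitem{DM16}
A.~Del Pia and C.~Michini.
On the diameter of lattice polytopes.
\emph{Discrete Comput. Geom.}, 55:681--687, 2016.

\bibitem{HJS24}
B.~Hollering, J.~Johnson, and L.~Solus.
Hyperplane representations of interventional characteristic imset polytopes.
arXiv:2404.18500, 2024.

\bibitem{JSGM10}
T.~Jaakkola, D.~Sontag, A.~Globerson, and M.~Meil\u{a}.
Learning Bayesian network structure using LP relaxations.
In \emph{Proceedings of the 13th International Conference on Artificial Intelligence and Statistics}, 2010.

\bibitem{KO92}
P.~Kleinschmidt and S.~Onn.
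On the diameter of convex polytopes.
\emph{Discrete Math.}, 102:75--77, 1992.

\bibitem{LR23}
S.~Linusson and P.~Restadh.
Rhombus criterion and the chordal graph polytope.
arXiv:2305.05275, 2023.

\bibitem{LRS22}
S.~Linusson, P.~Restadh, and L.~Solus.
On the edges of characteristic imset polytopes.
arXiv:2209.07579, 2022.

\bibitem{LRS20}
S.~Linusson, P.~Restadh, and L.~Solus.
Greedy causal discovery is geometric.
\emph{SIAM J. Discrete Math.}, 37:233--252, 2023.

\bibitem{Naddef89}
D.~Naddef.
The Hirsch conjecture is true for $(0,1)$-polytopes.
\emph{Math. Program.}, 45:109--110, 1989.

\bibitem{R23}
P.~Restadh.
Diameters of the characteristic imset polytopes.
arXiv:2302.03647, 2023.

\bibitem{SH13}
M.~Studen\'y and D.~Haws.
On polyhedral approximations of polytopes for learning Bayesian networks.
\emph{J. Algebr. Stat.}, 4:59--92, 2013.

\bibitem{SHL10}
M.~Studen\'y, R.~Hemmecke, and S.~Lindner.
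Characteristic imset: a simple algebraic representative of a Bayesian network structure.
In \emph{Proceedings of the 5th European Workshop on Probabilistic Graphical Models}, 2010.

\bibitem{VP90}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
In \emph{Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence}, 1990.

\bibitem{Zie95}
G.~M. Ziegler.
\emph{Lectures on Polytopes}.
Graduate Texts in Mathematics 152, Springer, 1995.

\end{thebibliography}

\end{document}
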